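# Greedy-MMF: Exposure Floors Break the Feedback Loop of Smooth Two-Tower Recommenders When Lists Are Longer Than Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system with provider max-min fairness (MMF) is retrained on feedback about the items that it chose to expose. The usual remedy for this feedback loop is explicit exploration. We give a sharp threshold for when exploration can be dropped: the ranking size $K$ must exceed the embedding dimension $d$. We assume a well-specified class of Lipschitz two-tower models with both towers unknown, items in general position, a connected and diverse user population with few near-ties, and a positive exposure floor for every item. For $K>d$, least squares followed by fair top-$K$ re-ranking learns all preferences, including those that are never exposed. For parametric model classes, its regret over $N$ requests with batch size $T$ is $\tilde O(N^{1/3}+T)$, plus twice the re-ranker's own optimization regret. The exponent $1/3$ is optimal even for an algorithm that sees feedback on every unexposed item. For every $d\ge2$ and $K\le d$, there are instances on which the same loop is perfectly fair and has linear regret. The main tool is a rigidity theorem for top-$K$ logs that needs no randomized exposure.

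## 1 Introduction

A recommender system serves providers as well as users. Provider max-min fairness protects the weakest providers by raising the smallest weighted exposure accumulated over a batch of requests [2, 3].

The preference model behind a fair ranking is trained on earlier rankings. Xu et al. [1] asked what this feedback loop does to MMF in the long term. In their simulation, even an optimal fairness model suffers from the loop, and the damage depends strongly on the ranking size. Their method, LTP-MMF, adds an upper confidence bound (UCB) to matrix factorization and dual re-ranking. They also suggest using general two-tower models in place of matrix factorization.

This leaves a basic question: when does fair ranking break the loop by itself? Fairness controls how often an item is shown, but not to whom. A flexible model could be right about every exposed pair and wrong about all the others, and retraining would never correct it. Existing theory points in this direction: without exploration, Lipschitz contextual bandits fail on almost all instances in the discretized sense of [8].

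We show that two-tower models behave differently once $K>d$. The list shown in a small neighborhood of users determines their embeddings up to a linear map. Along a typical path through the population, the list changes one item at a time. Consecutive lists then share $K-1\ge d$ items, which forces their linear maps to agree. The exposure floor attaches every item to this rigid structure. We do not assume that lists change gradually. We derive this from the fact that the loop fits its own logs.

Our contributions are as follows. The first two hold under Assumptions 1–3 of Section 3, which make the conditions in the abstract precise.

(1) We prove a rigidity inequality for top-$K$ logs. If every item is exposed often enough and the logging models fit their own lists, then the error of any $d$-dimensional model on exposed pairs controls its error on all pairs (Theorem 1).

(2) With item floors, the loop learns at the supervised rate from any initial model, without exploration or a warm start. For parametric classes, its learning regret is $\tilde O(N^{1/3}+T)$ (Theorem 2).

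(3) We show that neither the threshold nor the exponent can be improved. The loop can lock in when $K\le d$, or for any $K$ when the model has one spare dimension (Theorem 3). Regret of order $N^{1/3}$ is unavoidable even with full feedback (Theorem 4).

## 2 Related Work

Online provider fairness is commonly enforced by subtracting dual prices from predicted scores [2, 3]. These methods take the scores as given. The harm caused by retraining on a system's own logs has been demonstrated by simulation [4]. LTP-MMF [1] joins the two topics. It states an accuracy regret of order $\sqrt{NT\ln(N/T)}$, using UCB and assuming linear convergence of the embedding estimates.

Another line of research explores deliberately. It obtains regret of order $\sqrt N$ for general model classes [11, 12] and for incoherent low-rank matrices [13]. Those results do not need our conditions on the population. We use these conditions to remove exploration and to obtain a faster rate.

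The closest work concerns greedy algorithms. Near-optimal guarantees are known for linear rewards with known, diverse features [5, 6, 7]. Slivkins, Xu and Zuo [8] characterize success for finite problems by the absence of a *decoy*, a wrong model that agrees with the truth on its own decisions. They note that success appears to require both context diversity and a parametric reward structure. Recent work on richer classes relies on randomness from training or from regularized sampling [9, 10]. Theorem 1 rules out decoys that respect the floors in a nonparametric class, with no such randomness. To our knowledge, Theorem 2 is the first rate-optimal guarantee for exploration-free ranking with both towers unknown.

Rigidity has long been used in matrix completion [14]. Gluing overlapping patches [15] and observing $d+1$ entries per column [16] are known ideas for a given observation pattern. Bilinear extrapolation under assumed block coverage is studied in [17]. Here the learner generates the pattern, and we must prove that it is rigid. We also borrow canonical paths [21], the potential argument of [18, 19], and the margin argument of [20].

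## 3 Formulation

We first fix the notation, then define the fair objective, and finally describe the feedback loop and our assumptions. All functions and selections are assumed measurable.

### 3.1 Multi-Stakeholder Recommender Systems

Users are points of a metric space $(\mathcal X,\mathrm{dist})$ with distribution $\nu$. The items $\mathcal I=\{1,\dots,m\}$ are partitioned into sets $\mathcal I_p$, one for each provider $p$. A *list* is a set of $K<m$ items.

A *model* is a function $f:\mathcal X\times\mathcal I\to[0,1]$. Its *dimension* is the dimension of the span of $f(\cdot,1),\dots,f(\cdot,m)$. The models of dimension at most $d$ are exactly the two-tower models with embeddings in $\mathbb R^d$. The true click rate is
$$f^*(x,i)=\langle u(x),v_i\rangle,\qquad u(x),v_i\in\mathbb R^d,\quad \|u(x)\|,\|v_i\|\le1 .$$
Both $u$ and the $v_i$ are unknown. For $S\subseteq\mathcal I$, let $V_S$ be the matrix with rows $v_i$, $i\in S$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

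### 3.2 Amortized Provider Max-Min Fairness

A *policy* $\pi$ assigns a possibly random list to each user. Let $\pi(x,i)$ be the probability that the list of $x$ contains $i$. Define
$$e_i(\pi)=\int\pi(x,i)\,d\nu,\qquad \langle f,\pi\rangle=\sum_i\int f(x,i)\pi(x,i)\,d\nu .$$
Given provider weights $\gamma_p>0$ and a coefficient $\lambda\ge0$, we use the expected-exposure form of the objective in [1]:
$$R(f,\pi)=\langle f,\pi\rangle+\lambda\, r(e(\pi)),\qquad r(e)=\min_p\frac1{\gamma_p}\sum_{i\in\mathcal I_p}e_i .$$
The admissible exposures form a nonempty closed convex set
$$\mathcal E\subseteq\Big\{e\in[\kappa,1]^m:\ \sum_i e_i=K\Big\}.$$
Here $\kappa>0$ is the item floor, and $\mathcal E$ may also impose provider caps. Let $R_{OPT}(f)=\max\{R(f,\pi):e(\pi)\in\mathcal E\}$.

### 3.3 Bandit with Provider Fairness

Users $x_1,\dots,x_N$ arrive independently from $\nu$, in $N/T$ batches of size $T$. The platform fixes a policy $\pi_t$ before $x_t$ arrives and shows the resulting list $S_t$. For $i\in S_t$, it observes a click $c_{t,i}\in\{0,1\}$ with conditional mean $f^*(x_t,i)$. Clicks within a list may be dependent.

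Let $\bar\pi_k$ be the expected average policy of batch $k$, given the history before that batch. The *long-term regret* is
$$\mathrm{Regret}=T\sum_{k=1}^{N/T}\mathbb E\big[R_{OPT}(f^*)-R(f^*,\bar\pi_k)\big].$$

**Assumption 1 (Models).** The platform has a class $\mathcal F$ containing $f^*$. Every $f\in\mathcal F$ has dimension at most $d$, and every $f(\cdot,i)$ is 1-Lipschitz.

**Assumption 2 (Items).** There is $\sigma\in(0,1]$ such that $\|V_Sz\|\ge\sigma\|z\|$ for all $z\in\mathbb R^d$ and all sets $S$ of $K-1$ items.

**Assumption 3 (Users).** There is $A\ge1$ such that the following hold for every $s\in(0,1]$.

- **Connectivity.** For some integer $1\le J\le A/s$, there are random users $x^0,\dots,x^J$ with consecutive distances at most $s$. The endpoints are independent with law $\nu$, and every $x^j$ has law at most $A\nu$.
- **Diversity.** There is a Markov kernel $Q$ that moves each user by at most $s$ and satisfies $\nu Q\le A\nu$. For every $x$ and every unit vector $z$, we have $Q_x\{x':|\langle u(x'),z\rangle|\ge s/A\}\ge1/2$.
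- **Margin.** Fix any $\mu\in\mathbb R^m$ and draw $x\sim\nu$. Some two of the numbers $f^*(x,i)-\mu_i$ lie in an interval of length $s$ with probability at most $As$. Some three do so with probability at most $As^2$.

The margin bounds hold trivially for $s>1$. The Lipschitz constant only fixes the unit of distance. Assumption 2 requires $K>d$, and then holds for items in general position. Assumption 3 concerns only the truth, and the following example shows that $A$ can be polynomial.

**Proposition 1.** *Let $L\ge1$. Suppose that users have coordinates $x\in[-1,1]^\ell$, possibly unknown to the platform, with the following properties:*

- *$\mathrm{dist}(x,x')\le L\|x-x'\|_\infty$, and $\nu$ has density in $[1/L,L]$ relative to the uniform law;*
- *$u(x)=u_0+Mx$, where $\|M^\top z\|\ge\|z\|/L$ for all $z$;*
- *for distinct items, $\|v_i-v_j\|\ge1/L$, and the matrix with rows $v_i-v_j$ and $v_i-v_l$ has two singular values at least $1/L$.*

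*Then Assumption 3 holds with $A=5\ell m^3L^5$.*

The platform may see only a nonlinear encoding of these coordinates, so the user tower that it must learn can be nonlinear. All proofs are in the appendix.

## 4 Our Approach: Greedy-MMF

### 4.1 Overall Architecture

Greedy-MMF has an accuracy module and a fairness module, as in [1], but no exploration module. A policy is *price-based* with model $g$ and prices $\mu\in\mathbb R^m$ if it always shows a top-$K$ set of the scores $g(x,i)-\mu_i$. Ties may be broken arbitrarily.

> **Algorithm 1: Greedy-MMF**
>
> Start from any $f_1\in\mathcal F$. For each batch $k=1,\dots,N/T$:
>
> 1. Before each request $t$, the fairness module chooses prices $\mu_t$.
> 2. Show a top-$K$ set of $f_k(x_t,i)-\mu_{t,i}$ and record its clicks.
> 3. After the batch, fit $f_{k+1}$ to all recorded clicks by least squares.

### 4.2 Accuracy Module: Least Squares

After $n=kT$ requests, $f_{k+1}$ minimizes
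$$\mathcal L_n(f)=\sum_{t\le n}\sum_{i\in S_t}\big(f(x_t,i)-c_{t,i}\big)^2$$
over $\mathcal F$, up to an additive error of 1. Let $\mathcal N<\infty$ be the size of a $1/N$-net of $\mathcal F$ in the supremum norm, and set
$$\beta=32K\ln(2N\mathcal N).$$
We call $\mathcal F$ *parametric* if $\ln\mathcal N=O(\ln N)$. A fixed network architecture with bounded weights, bounded inputs and Lipschitz activations is an example.

Let $g_t$ be the model in use at request $t$. Define
$$D_t(f)=\langle(f-f^*)^2,\pi_t\rangle,\qquad \zeta_t=\langle|g_t-f^*|,\pi_t\rangle .$$

**Lemma 1 (Error on Exposed Pairs).** *Suppose $f^*\in\mathcal F$. With probability at least $1-1/N$, every $n=kT$ satisfies*
$$\sum_{t\le n}D_t(f_{k+1})\le\beta,\qquad \sum_{t\le n}\zeta_t\le2mT+\sqrt{2mn\beta\ln N}.$$

This lemma says nothing about unexposed pairs. It also holds in a loop that has locked in.

### 4.3 Fairness Module

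The fairness module is *feasible* if $e(\bar\pi_k)\in\mathcal E$ for every $k$. Its own regret is measured on the predicted scores:
$$\mathrm{Regret}^F=T\sum_k\mathbb E\big[R_{OPT}(f_k)-R(f_k,\bar\pi_k)\big].$$

**Lemma 2 (Dual Problem).** *Every model $f$ has an optimal policy $\pi^f$ that is price-based with model $f$ and some prices $\mu^f$. Every policy $\pi$ with $e(\pi)\in\mathcal E$ satisfies*
$$R_{OPT}(f)-R(f,\pi)\ge\langle f-\mu^f,\pi^f-\pi\rangle .$$

The *exact module* uses $\pi^{f_k}$ throughout batch $k$. It needs to know $\nu$, is feasible, and has $\mathrm{Regret}^F=0$. Our upper bounds also cover modules that change prices after every request, such as dual descent [2, 3], whenever they are feasible.

### 4.4 Rigidity of Ranking Logs

A *log* is a random triple $(\pi,x,S)$. Here $\pi$ is a random price-based policy with model $g\in\mathcal F$, the user $x\sim\nu$ is independent of $\pi$, and $S$ is the list that $\pi$ gives to $x$. Define
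$$\zeta=\mathbb E\sum_{i\in S}|g-f^*|(x,i),\qquad D(f)=\mathbb E\sum_{i\in S}(f-f^*)^2(x,i),$$
and let $\mathcal I_\kappa=\{i:\mathbb P(i\in S)\ge\kappa/2\}$. Our constants are
$$\rho=\frac{\kappa}{500A^3},\qquad C=\frac{625A^4K^3d^2}{(\sigma\rho)^8}.$$

**Theorem 1 (Rigidity).** *Under Assumptions 1–3, consider a log with $\zeta\le\rho^4$. Every model $f$ of dimension at most $d$ and every $i\in\mathcal I_\kappa$ satisfy*
$$\mathbb E\big[(f-f^*)^2(x,i)\,\mathbf 1\{S\subseteq\mathcal I_\kappa\}\big]\le C\,D(f).$$
*In particular, if $\mathcal I_\kappa=\mathcal I$, then $\|f(\cdot,i)-f^*(\cdot,i)\|_\nu^2\le C\,D(f)$ for all $i$.*

**Remark 1 (No overlap is needed).** The logging policy may be deterministic, so that $m-K$ items have zero propensity for every user. Taking $f=g$ shows that a model which is correct on its own lists, and meets the floors, is correct on almost every pair.

### 4.5 Long-Term Regret

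**Theorem 2 (Regret Bound).** *Suppose that Assumptions 1–3 hold and the fairness module is feasible. Let $n_0=8m\rho^{-8}(T+\beta)\ln(mN)$. For every initial model, Greedy-MMF satisfies the following.*

*(a) With probability at least $1-2/N$, for all items $i$ and all $k$ with $kT\ge n_0$,*
$$\|f_{k+1}(\cdot,i)-f^*(\cdot,i)\|_\nu^2\le\frac{C\beta}{kT}.$$

*(b) The long-term regret satisfies*
$$\mathrm{Regret}\le2\,\mathrm{Regret}^F+2m(n_0+T+2)+12m\big(AC^2\beta^2N\big)^{1/3}.$$

**Remark 2 (Batch size and fairness weight).** For a parametric class and the exact module, the regret is $\tilde O(N^{1/3}+T)$. The batch size enters the learning cost additively, and $\lambda$ does not enter it.

**Remark 3 (Unknown dimension).** Theorem 2 remains true when $\mathcal F$ also contains Lipschitz models of larger dimension, with one change to the algorithm. Among the models whose loss is within $\beta/4$ of the infimum, choose one of smallest dimension. Appendix A.2 gives the justification.

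### 4.6 Discussion

A feedback loop can starve an item, or it can show the item to the wrong users. Long lists address the second failure, and floors address the first. Without any floor, Lemma 1 and Theorem 1 still apply for any chosen $\kappa\in(0,1]$. They bound the squared error by $C\beta/n+m\kappa/2$ for each item whose average expected exposure is at least $\kappa/2$ at a batch end $n\ge n_0$. A provider-level floor does not protect every item of that provider, which is why Theorem 2 uses item floors.

The constants are polynomial in $m,K,d,A,1/\sigma$ and $1/\kappa$, but the degrees are high, and $\sigma$ can be very small when $K$ is close to $d$. We assume that the least-squares problem can be solved. A finite table of unrelated user embeddings does not satisfy Assumption 3, so our bound and that of [1] concern different instance classes. Many deployed systems have $K\le d$, and the next section shows that no such guarantee holds for them in general.

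## 5 Lower Bounds

We first show that the threshold on the ranking size cannot be lowered.

**Theorem 3 (Lock-in).** *Let $d\ge2$ and $1\le K<m$. There is an instance that satisfies Assumption 3, in which every item is its own provider and any $d$ or fewer item embeddings are linearly independent. It has a class $\mathcal F=\{f^*,g\}$ of 1-Lipschitz models with the following properties.*

*(a) The dimension of $g$ is at most $d$ if $K\le d$, and at most $d+1$ otherwise.*

*(b) Start Greedy-MMF from $g$, use the exact module, and replace the model only when another fits strictly better. Then $e_i(\bar\pi_k)=\gamma_i>0$ for every item and batch, yet $\mathrm{Regret}\ge N/(6400\sqrt d)$.*

*(c) If a fixed positive number of uniformly random lists is logged first, then with positive probability exact least squares selects $g$ uniquely in every batch.*

The next result shows that feedback on unexposed items would not improve the exponent in Theorem 2.

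**Theorem 4 (Full-Feedback Lower Bound).** *Let $K>d\ge2$ and $m=K+1$. There are positive constants $c,A,\sigma$, depending only on $K$ and $d$, with the following property. For every $N$ there is a class of two models, each satisfying Assumptions 1–3 as the truth, with $\kappa=1/4$, such that every algorithm has $\mathrm{Regret}\ge cN^{1/3}$ for one of them. This holds even if the algorithm knows $\nu$ and sees clicks on all $m$ items after every request.*

## 6 Conclusion

Under Assumptions 1–3 and an item exposure floor, fair ranking breaks its own feedback loop when $K>d$. For parametric classes, its learning regret then has the same exponent in $N$ as under full feedback. When $K\le d$, or when a spare dimension is kept, even perfect exposure fairness can coexist with permanent misallocation.

## A Appendix

### A.1 Proof of Proposition 1

Let $\phi:\mathbb R\to[-1,1]$ be the 4-periodic function with $\phi(t)=t$ on $[-1,1]$ and $\phi(2-t)=\phi(t)$. It is 1-Lipschitz and maps the uniform law on a period to the uniform law on $[-1,1]$. We apply it coordinatewise.

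**Connectivity.** Take $y,y'$ independent and uniform on $[0,4]^\ell$. Put $J=\lceil4L/s\rceil$ and $x^j=\phi(y+jy'/J)$. Every $x^j$ is uniform, the endpoints are independent, and steps have length at most $s$. Reweight the path by the product of the densities of $\nu$ at its endpoints. The endpoints become independent with law $\nu$, and every $x^j$ has law at most $L^3\nu$.

**Diversity.** Let $x'=\phi(x+\xi)$, with $\xi$ uniform on $[-s/L,s/L]^\ell$. This kernel preserves the uniform law, so $\nu Q\le L^2\nu$. The coordinates of $x'$ are independent and have densities at most $L/s$. For a unit vector $z$, some coordinate of $M^\top z$ has magnitude at least $1/(L\sqrt\ell)$. Hence $\langle u(x'),z\rangle$ has density at most $L^2\sqrt\ell/s$. It lies in $(-s/A,s/A)$ with probability at most $2L^2\sqrt\ell/A\le1/2$.

**Margin.** A difference of two scores is affine in $x$, with gradient norm at least $L^{-2}$. A given pair is therefore within $s$ with $\nu$-probability at most $L^3\sqrt\ell\,s$.

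For a triple, the gradients of two differences form a $2\times\ell$ matrix with singular values at least $L^{-2}$. By the Cauchy–Binet formula, some $2\times2$ minor has magnitude at least $L^{-4}/\ell$. The two differences thus have joint density at most $\ell L^5/4$ under $\nu$, so the triple lies in an interval of length $s$ with probability at most $\ell L^5s^2$. Union bounds finish the proof. ∎

### A.2 Proof of Lemma 1

**Error on past lists.** Fix $f$ in the net, and let $Y_t$ be its loss at request $t$ minus that of $f^*$. Given the past, $Y_t$ has mean $D_t(f)$. Moreover, $|Y_t|\le K$ and $Y_t^2\le4K\sum_{i\in S_t}(f-f^*)^2(x_t,i)$. Since $\exp(-y)\le1-y+y^2$ for $|y|\le1$,
$$\mathbb E\big[\exp(-Y_t/(8K))\mid\text{past}\big]\le\exp\big(-D_t(f)/(16K)\big).$$
Ville's inequality says that a nonnegative supermartingale starting at 1 ever exceeds $a$ with probability at most $1/a$. With a union bound, it gives the following with probability at least $1-1/N$, for all net points and all $n$:
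$$\sum_{t\le n}D_t(f)\le2\sum_{t\le n}Y_t+16K\ln(N\mathcal N).$$
Moving $f$ by $1/N$ changes $D_t$ and $Y_t$ by at most $2K/N$ each. Therefore every $f\in\mathcal F$ satisfies
$$\sum_{t\le n}D_t(f)\le2\big(\mathcal L_n(f)-\mathcal L_n(f^*)\big)+\beta/2. \tag{1}$$
This proves the first bound for any model with loss at most $\mathcal L_n(f^*)+\beta/4$, including $f_{k+1}$.

Inequality (1) also shows that $\mathcal L_n(f^*)$ is within $\beta/4$ of the infimum. On this event, the rule in Remark 3 thus returns a model of dimension at most $d$ that satisfies the same bound. The later proofs use only these two properties and the Lipschitz condition.

**Error on current lists.** Fix $(x,i)$ and suppress it from the notation. Let $W_t$ be the sum of $\pi_{t'}$ over the batches completed before $t$, and let $\bar W_t=\sum_{t'\le t}\pi_{t'}$.

The requests with $W_t<T$ have total weight $\sum\pi_t\le2T$. For the others, $\bar W_t\le2W_t$ and $\bar W_{t-1}\ge1$. Hence
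$$\sum_{t:W_t\ge T}\frac{\pi_t^2}{W_t}\le2\sum_{t:W_t\ge T}\ln\frac{\bar W_t}{\bar W_{t-1}}\le2\ln N .$$
The first bound gives $\sum_i\int W_t\,(g_t-f^*)^2d\nu\le\beta$ for every $t$. The terms with $W_t<T$ contribute at most $2mT$ to $\sum_{t\le n}\zeta_t$. By Cauchy–Schwarz over $(t,x,i)$, the others contribute at most $\sqrt{2m\ln N}\sqrt{n\beta}$. ∎

### A.3 Proof of Lemma 2

Policies correspond to measurable maps from $\mathcal X$ to $\{y\in[0,1]^m:\sum_iy_i=K\}$. By weak-* compactness, the pairs $(\langle f,\pi\rangle,e(\pi))$ form a compact convex set. Let $\mathrm{top}_K$ denote the sum of the $K$ largest coordinates. The minimax theorem gives
$$R_{OPT}(f)=\inf_{\mu}\Big\{\int\mathrm{top}_K\big(f(x,\cdot)-\mu\big)\,d\nu+\max_{e\in\mathcal E}\big[\lambda r(e)+\langle\mu,e\rangle\big]\Big\}.$$

A common shift of the prices does not change the expression, so let the $K$-th smallest price be 0. Lowering a price that exceeds 1 to 1 leaves the integral unchanged and cannot increase the maximum. An item with price at most $-1$ belongs to a top-$K$ set of every user. Raising its price to $-1$ decreases the integral at rate 1 and increases the maximum at rate at most 1. The infimum is therefore attained at some $\mu^f\in[-1,1]^m$.

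Every policy satisfies
$$R(f,\pi)=\langle f-\mu^f,\pi\rangle+\big[\lambda r(e(\pi))+\langle\mu^f,e(\pi)\rangle\big].$$
An optimal policy attains the dual value, so it maximizes both terms. Maximality of the first makes it price-based, after a change on a null set. Maximality of the second gives the stated inequality. ∎

### A.4 Proof of Theorem 1

Write $\Delta=f-f^*$ and $\Delta_S(x)=(\Delta(x,i))_{i\in S}$. Fix any $\eta>\sqrt{D(f)}/\rho$. Let $Q$ be the kernel of Assumption 3 at scale $\rho^2$. The proof has six steps.

**Step 1: A linear map for each list.** Among the functions $f(\cdot,i)$, choose a basis of their span with maximal volume. By Cramer's rule, every $f(\cdot,i)$ has coefficients in $[-1,1]$ in this basis. Padding with zeros if necessary, we obtain
$$f(x,i)=\langle a(x),b_i\rangle,\qquad a(x),b_i\in\mathbb R^d,\quad\|a(x)\|,\|b_i\|\le\sqrt d .$$
For a list $S$, let $B_S$ have rows $b_i$, $i\in S$, and put $G_S=V_S^{+}B_S$, where $V_S^+$ is the pseudoinverse. Assumption 2 gives $V_S^+V_S=I$ and $\|V_S^+\|\le1/\sigma$. Consequently
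$$\|G_S\|\le\Gamma:=\frac{\sqrt{Kd}}{\sigma},\qquad \|G_Sa(x)-u(x)\|\le\frac{\|\Delta_S(x)\|}{\sigma}. \tag{2}$$

**Step 2: Local alignment.** Call a list $S$ *confirmed at $x$* if $Q_x\{x':\|\Delta_S(x')\|\le\eta\}\ge7/8$. Suppose that $S$ and $S'$, possibly equal, are confirmed at the same user $x$. We claim that
$$\|b_i-G_S^\top v_i\|\le\epsilon:=\frac{4A\Gamma\eta}{\sigma\rho^2}\qquad\text{for all }i\in S'. \tag{3}$$

Let $y=b_i-G_S^\top v_i$, so that $\|y\|\le2\Gamma$, and assume $y\ne0$. By counting dimensions, there is a unit vector $z$ with $G_S^\top z=\alpha y$ for some real $\alpha$. Necessarily $|\alpha|\le\Gamma/\|y\|$.

By diversity and the two confirmations, some $x'$ satisfies
$$|\langle u(x'),z\rangle|\ge\rho^2/A,\qquad\|\Delta_S(x')\|\le\eta,\qquad|\Delta(x',i)|\le\eta .$$
At this point, (2) gives
$$|\langle a(x'),y\rangle|=\big|\Delta(x',i)-\langle G_Sa(x')-u(x'),v_i\rangle\big|\le2\eta/\sigma .$$
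Since $\langle u,z\rangle=\langle u-G_Sa,z\rangle+\alpha\langle a,y\rangle$, we obtain
$$\frac{\rho^2}{A}\le\frac\eta\sigma+\frac{2\Gamma\eta}{\sigma\|y\|}\le\frac{4\Gamma\eta}{\sigma\|y\|}.$$
This proves (3).

**Step 3: Swaps occur near true ties.** Fix a price-based policy with model $g\in\mathcal F$ and prices $\mu$. Put $\psi=g-\mu$ and $\psi^*=f^*-\mu$. Call $(x,S)$ *$s$-accurate* if $\sum_{i\in S}|g-f^*|(x,i)\le s$.

Suppose that the policy gives $S$ to $x$ and $S'$ to $x'$, that $\mathrm{dist}(x,x')\le s$, and that both pairs are $s$-accurate. For $i\in S\setminus S'$ and $j\in S'\setminus S$, the top-$K$ rule and the Lipschitz condition give
$$\psi(x,i)\ge\psi(x,j)\ge\psi(x',j)-s,\qquad \psi(x',j)\ge\psi(x',i)\ge\psi(x,i)-s .$$
Thus $|\psi(x,i)-\psi(x',j)|\le s$. Both $(x,i)$ and $(x',j)$ are exposed, so replacing $\psi$ by $\psi^*$ costs at most $2s$. Moving $x'$ to $x$ costs another $s$. Hence
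$$|\psi^*(x,i)-\psi^*(x,j)|\le4s. \tag{4}$$
If $S\ne S'$, two true adjusted scores at $x$ are therefore within $4s$. If $|S\setminus S'|\ge2$, three of them lie in an interval of length $8s$.

**Step 4: Most logged lists are confirmed.** Draw $(\pi,x,S)$ from the log. Then draw $x'\sim Q_x$ and a list $S'$ from $\pi$ at $x'$. The law of $(\pi,x',S')$ is at most $A$ times that of the log.

Apply (4) with $s=\rho^2$. The margin condition and Markov's inequality yield
$$\mathbb P(S\ne S')\le4A\rho^2+(1+A)\zeta/\rho^2\le6A\rho^2 .$$
Also, $\mathbb P(\|\Delta_{S'}(x')\|>\eta)\le AD(f)/\eta^2\le A\rho^2$. Thus $\mathbb P(\|\Delta_S(x')\|>\eta)\le7A\rho^2$. Given $(\pi,x,S)$, the user $x'$ has law $Q_x$, so Markov's inequality gives
$$\mathbb P(S\text{ is not confirmed at }x)\le56A\rho^2. \tag{5}$$

**Step 5: One map for all exposed items.** Draw two independent policies $\pi,\pi'$ from the log. Independently, draw the path $x^0,\dots,x^J$ of Assumption 3 at scale $\rho$. Using fresh randomness each time, draw $S^j$ from $\pi$ at $x^j$, and draw $S'$ from $\pi'$ at $x^J$.

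Call the outcome *successful* if each of these $J+2$ lists is confirmed at its user and $|S^j\setminus S^{j+1}|\le1$ for all $j<J$. Each $x^j$ has law at most $A\nu$ and is independent of the policies. By (5), and by (4) with $s=\rho$, the probability of failure is at most
$$(J+2)\,56A^2\rho^2+J\Big(64A^2\rho^2+\frac{2A\zeta}{\rho}\Big)\le234A^3\rho<\frac\kappa2 .$$
Choose a value of $S^0$ for which the conditional failure probability is below $\kappa/2$, and put $G=G_{S^0}$.

The list $S'$ is independent of $S^0$ and has the law of a logged list. For every $i\in\mathcal I_\kappa$, there is therefore a successful outcome with this value of $S^0$ and with $i\in S'$.

In that outcome, $S^j$ and $S^{j+1}$ share at least $K-1$ items. For every shared item $l$, applying (3) to each list with itself gives $\|(G_{S^j}-G_{S^{j+1}})^\top v_l\|\le2\epsilon$. Assumption 2 implies
$$\|G_{S^j}-G_{S^{j+1}}\|\le2\sqrt K\epsilon/\sigma .$$
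Sum along the path and apply (3) to $S^J$ and $S'$. We obtain
$$\|b_i-G^\top v_i\|\le\epsilon+\frac{2J\sqrt K\epsilon}{\sigma}\le\epsilon':=\frac{3A\sqrt K\epsilon}{\sigma\rho}\qquad\text{for all }i\in\mathcal I_\kappa. \tag{6}$$

**Step 6: Unexposed pairs.** Every pair satisfies
$$\Delta(x,i)=\langle Ga(x)-u(x),v_i\rangle+\langle a(x),b_i-G^\top v_i\rangle. \tag{7}$$
If $S\subseteq\mathcal I_\kappa$, apply (6) and (7) to the items of $S$. This gives
$$\sigma\|Ga(x)-u(x)\|\le\|\Delta_S(x)\|+\sqrt{Kd}\,\epsilon' .$$
Using (7) again, every $i\in\mathcal I_\kappa$ satisfies
$$|\Delta(x,i)|\,\mathbf 1\{S\subseteq\mathcal I_\kappa\}\le\frac{\|\Delta_S(x)\|+2\sqrt{Kd}\,\epsilon'}{\sigma}.$$
Take $L^2$ norms under the log and let $\eta$ decrease to $\sqrt{D(f)}/\rho$. The norm of the left side is at most
$$\Big(\frac1\sigma+\frac{24A^2K^{3/2}d}{(\sigma\rho)^4}\Big)\sqrt{D(f)}\le\sqrt{C\,D(f)} .$$
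This proves the theorem. ∎

### A.5 Proof of Theorem 2

**Exposure bound.** Let $Z_{k,i}\in[0,1]$ be the average of $e_i(\pi_t)$ over batch $k$. By feasibility, its conditional mean is at least $\kappa$. Since $\exp(-z)\le1-0.63z$ on $[0,1]$, the conditional mean of $\exp(-Z_{k,i})$ is at most $\exp(-0.63\kappa)$. By Ville's inequality, with probability at least $1-1/N$,
$$\sum_{j\le k}Z_{j,i}\ge0.63\kappa k-\ln(mN)\qquad\text{for all }i,k .$$
The right side is at least $\kappa k/2$ when $kT\ge n_0$.

**Estimation bound.** Work on this event and that of Lemma 1. For $n=kT\ge n_0$, form a log by choosing one of the realized policies $\pi_1,\dots,\pi_n$ uniformly and drawing a fresh user. This log has $\mathcal I_\kappa=\mathcal I$, $D(f_{k+1})\le\beta/n$, and
$$\zeta\le\frac{2mT}{n}+\sqrt{\frac{2m\beta\ln N}{n}}\le\rho^4 .$$
Theorem 1 proves (a).

**Regret of one batch.** Let $\pi^*,\mu^*$ be given by Lemma 2 for $f^*$. Let $\mathrm{gap}(x)$ be the difference between the $K$-th and $(K+1)$-th largest values of $f^*(x,i)-\mu_i^*$, and let $\tau(x)$ be their midpoint. Put $\Delta=f_k-f^*$ and
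$$q=R_{OPT}(f^*)-R(f^*,\bar\pi_k),\qquad q^F=R_{OPT}(f_k)-R(f_k,\bar\pi_k).$$
Since $R_{OPT}(f_k)\ge R(f_k,\pi^*)$,
$$q\le q^F+\sum_i\int|\Delta|\,|\pi^*-\bar\pi_k|\,d\nu .$$
Both policies show $K$ items, so we may subtract $\tau(x)$ from all scores in Lemma 2. This gives
$$q\ge\sum_i\int|f^*-\mu_i^*-\tau|\,|\pi^*-\bar\pi_k|\,d\nu\ge\sum_i\int\frac{\mathrm{gap}}2\,|\pi^*-\bar\pi_k|\,d\nu .$$
Subtracting this lower bound from twice the upper bound yields
$$q\le2q^F+\sum_i\int\Big(2|\Delta(x,i)|-\frac{\mathrm{gap}(x)}2\Big)_+d\nu. \tag{8}$$

The last sum is always at most $2m$. Suppose now that $\|\Delta(\cdot,i)\|_\nu\le\omega$ for all $i$, and fix $s>0$. By Cauchy–Schwarz and the margin condition, the users with $\mathrm{gap}\le s$ contribute at most $2\omega\sqrt{As}$ to each integral. The others contribute at most $2\omega^2/s$, because $(2y-s/2)_+\le2y^2/s$. With $s=(\omega^2/A)^{1/3}$, the sum is at most $4mA^{1/3}\omega^{4/3}$.

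**Combining the bounds.** At most $n_0+T$ requests use a model trained on fewer than $n_0$ requests. The failure event in (a) adds at most $2mN\cdot2/N=4m$ to the expected total. For the remaining batches, use (a) in (8), together with $\sum_{k\le N/T}T(kT)^{-2/3}\le3N^{1/3}$. This proves (b). ∎

### A.6 Proof of Theorem 3

In this proof and the next, $x_1$ is the first coordinate of $x$, and $\delta_1,\dots,\delta_d$ are the standard basis vectors. Clicks are independent given the user.

**The instance.** Let $\nu$ be uniform on $[-1,1]^d$ with the supremum metric. Put
$$\varepsilon=\frac1{100\sqrt d},\qquad u(x)=\frac{\delta_d}2+\varepsilon x,\qquad w=16(\delta_1-\delta_d).$$
There are three kinds of items.

- Items 1 and 2 have $v_1=\delta_d/4+\delta_1/16$ and $v_2=\delta_d/4-\delta_1/16$. Thus $\langle w,v_1\rangle=-3$ and $\langle w,v_2\rangle=-5$.
- There are $K-1$ *anchors*, with embeddings within $0.01$ of $(\delta_1+\delta_d)/2$. The first $\min(K-1,d-1)$ of them lie in $w^\perp$.
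- Each remaining *niche* item has $v_l=v_1+z_l/100$. The $z_l$ are distinct unit vectors within $1/(10\sqrt d)$ of $-\delta_1$.

Choose the anchors and niche items in order. Each must avoid the spans of at most $d-1$ earlier embeddings and the lines through two earlier embeddings. Finitely many such sets cannot cover a ball or a spherical cap. They also cannot cover an open part of $w^\perp$ while fewer than $d-1$ earlier embeddings lie in $w^\perp$.

The embeddings are therefore in the required general position, and no three are collinear. Proposition 1 gives Assumption 3. Anchor scores exceed $0.23$, and all other scores lie in $[0.1,0.15]$.

**The wrong model.** Let $h(x)=f^*(x,1)-f^*(x,2)=\varepsilon x_1/8$, and put $h_+=\max(h,0)$ and $h_-=\max(-h,0)$. Define
$$g(x,i)=\begin{cases}f^*(x,i)+\langle w,v_i\rangle h_+(x)&\text{if $i=1$ or $i$ is a niche item},\\ f^*(x,2)-\tfrac53h_-(x)&\text{if $i=2$},\\ f^*(x,i)&\text{if $i$ is an anchor}.\end{cases}$$
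Both models are 1-Lipschitz, and $0\le g\le f^*$. Every $g(\cdot,i)$ lies in the span of $h_+$ and the coordinates of $u$. Hence $g$ has dimension at most $d+1$.

If $K\le d$, all anchors lie in $w^\perp$. Put $b_2=v_2+\frac53(v_1-v_2)$, and $b_i=v_i$ for $i\ne2$. Since $\langle w,b_2\rangle=-5/3$, we have
$$g(x,i)=\langle u(x)+w\,h_+(x),\,b_i\rangle\qquad\text{for all }i .$$
This proves (a).

**Its lists.** Give niche item $l$ the price $\mu_l=(\langle\delta_d/2,z_l\rangle+0.9\varepsilon)/100$, and give all other items price zero. Let $\pi$ be the price-based policy of $g$ with these prices. It shows all anchors and one further item. We have
$$g(x,1)-g(x,2)=-2h_+(x)+\tfrac23h_-(x),$$
$$100\big(g(x,l)-\mu_l-g(x,1)\big)=\varepsilon\big(\langle x,z_l\rangle-0.9\big)+\langle w,z_l\rangle h_+(x).$$
Also, $\langle w,z_l\rangle<0$ and $\langle x,z_l\rangle\le-x_1+0.1$.

It follows that the further item is item 2 when $x_1>0$, and item 1 when $-0.8<x_1<0$. When $x_1\le-0.8$, it is item 1 or a niche item. Niche item $l$ is shown in a neighborhood of $0.95z_l$. Every item thus has positive exposure, ties have probability zero, and $g=f^*$ on all exposed pairs.

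**Lock-in.** Set $\gamma=e(\pi)$, $\mathcal E=\{\gamma\}$ and $\kappa=\min_i\gamma_i$. Up to null sets, $\pi$ is the unique maximizer of $\langle g-\mu,\cdot\rangle$. It is therefore the output of the exact module for $g$. The two models have equal loss on its lists, so $g$ is never replaced.

Exchanging items 1 and 2 on $\{|x_1|\le1/2\}$ preserves all exposures. It increases the true utility by $\mathbb E[|h|\mathbf 1\{|x_1|\le1/2\}]=\varepsilon/64$. This proves (b).

For (c), consider the event that all initial clicks are zero and some initially exposed pair has $g<f^*$. It has positive probability. On it, $g$ has strictly smaller loss, and the lists of $\pi$ never change the difference. ∎

### A.7 Proof of Theorem 4

Use the users and items of A.6 with $m=K+1$, so that there are no niche items. Since $K-1\ge d$, general position gives Assumption 2. One provider owns items 1 and 2 and has weight 1. Another owns the anchors and has weight $K-1$. The set $\mathcal E$ imposes only the floor $1/4$.

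**Two models.** Put $s=\frac12(mN)^{-1/3}$ and $\theta^\pm(y)=y\pm(s-|y|/2)_+$. Define
$$f^\pm(x,i)=\big\langle u(\theta^\pm(x_1),x_2,\dots,x_d),\,v_i\big\rangle .$$
The maps $\theta^\pm$ are increasing bijections of $[-1,1]$ with slopes in $[1/2,3/2]$. Both models are 1-Lipschitz. Proposition 1, applied in the coordinates $(\theta^\pm(x_1),x_2,\dots,x_d)$, gives Assumption 3 with $A$ independent of $N$.

Under either model, the utility-maximizing policy shows the anchors and the better of items 1 and 2. It gives every item exposure at least $1/3$ and attains $r(e)=1$, the largest possible value. The regret is therefore at least the utility lost relative to this policy.

**Indistinguishability.** All click rates lie in $[1/16,1/2]$. The two models differ by at most $2\varepsilon s$, and only on a set of users of probability at most $2s$. The Kullback–Leibler divergence between their full-feedback histories is at most
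$$Nm\cdot18(2\varepsilon s)^2\cdot2s\le1/2 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

**Regret.** The strip $|x_1|\le s/3$ has probability $s/3$. On it, $\theta^+(x_1)\ge s/2$ and $\theta^-(x_1)\le-s/2$. The two models have different best lists there, and any list other than the best loses at least $\varepsilon s/16$.

The current user is independent of the history. At each request from the strip, the two probabilities of showing a wrong list therefore sum to at least $1/2$. The two regrets sum to at least $\varepsilon Ns^2/96$. One of them is at least $\varepsilon m^{-2/3}N^{1/3}/768$. ∎
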